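# Network Echoes in Linear Quadratic Graphon Field Games over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear quadratic graphon field game (LQ-GFG), each of the $N$ nodes of a weighted graph carries one agent with a scalar state. An agent's action travels along closed walks and returns to its own local field. This echo is absent from the limit game. We determine its effect on the exact open-loop Nash equilibrium when the horizon $T$ grows with $N$. The graphs have bounded weights and converge in operator norm to a graphon with spectrum below $1$. Let $\kappa$ be the growth rate of the uncontrolled network and $\underline\rho$ the slowest decay rate of the graphon equilibrium.

First, if $\kappa<\underline\rho$, the finite equilibria converge to the graphon equilibrium uniformly in $T$. Second, suppose that $\kappa>\underline\rho$ and that the dominant network mode is simple, nonresonant and bounded away from zero at the nodes. We compute the limit along every sequence $T\to\infty$ for which $T/\log N$ and $T/N$ converge in $[0,\infty]$, apart from explicit critical values of the first ratio. Each decay rate $\rho<\kappa$ is replaced by $\kappa$ when $T$ passes $\log N/(\kappa-\rho)$, and on inhomogeneous graphons a further transition can occur at $T\asymp N$. In this case the large network and long horizon limits do not commute, although the limit game and all large finite games have unique equilibria on every horizon.

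## 1. Introduction

Strategic interactions on communication, financial and power networks involve many agents and may last a long time. A limit model for such a system is useful only on those horizons where it describes the finite network.

Mean Field Game theory [2, 3] provides limit models for uniform couplings, and graphons [4] extend them to non-uniform ones [5, 6]. Gao, Foguen Tchuendom and Caines [1] introduced LQ-GFGs, in which each node is a single agent and the graph couples both dynamics and costs. They solve the limit game for finite-rank graphons and construct $\varepsilon$-Nash strategies on a fixed horizon.

The $\varepsilon$-Nash argument in [1] treats the field of an agent without a self-loop as unaffected by that agent's deviation. This is exact when the dynamics are uncoupled. Otherwise the deviation moves the neighbours and comes back. We call this return the *echo*. It has size $1/N$, but it can grow exponentially in time. We ask: **when does the echo change the Nash equilibrium of a large network, and what does the equilibrium become?**

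On a fixed horizon, finite equilibria are related to graphon equilibria in [7, 8], and the convergence of feedback equilibria under uniform coupling is characterized in [9]. For a fixed number of players, long horizon open-loop equilibria are studied through invariant subspaces of the state–costate matrix in [10, 11, 12], and we adopt that viewpoint. Infinite horizon limit games on graphons are solved in [13].

Fewer results concern both limits. The closest is due to Redaelli [14], who proves that the limits commute for closed-loop linear quadratic games with strongly displacement monotone costs. Cohen and Jian [15] prove turnpike estimates that are uniform in $N$. In both works the dynamics are uncoupled. Papavassilopoulos [16] allows coupled dynamics and gives sufficient conditions for the convergence of symmetric stationary feedback equilibria. Cardaliaguet and Rainer [17] obtain several mean field limits in an ergodic game whose finite versions have many equilibria.

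In the current work all equilibria are open-loop and unique. For graphons with spectrum below $1$, Theorem 1 gives convergence uniformly in the horizon below an explicit threshold. Above the threshold, and under the nondegeneracy conditions of Assumption 3, Theorem 2 identifies the joint limits away from critical horizons. To our knowledge neither the threshold nor these limits have appeared before. No finite-rank assumption is used. The proofs rest on the observation that the Nash system of the finite network is self-adjoint after a change of variables.

### Notation

We identify $\mathbb R^N$ with the step functions on the uniform partition of $[0,1]$ into $N$ intervals. The symbol $\|\cdot\|$ denotes the $L^2[0,1]$ norm and the associated operator norm. Inequalities between self-adjoint operators are in the sense of quadratic forms. The diagonal matrix with diagonal $v$ is $\operatorname{Dg}(v)$, and the diagonal of a matrix $Z$ is $\operatorname{dg}(Z)$. We set $1/0=\infty$ and $1/\infty=0$.

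## 2. Graphons and Network Sequences

A graphon is a bounded symmetric measurable function $\mathbf A$ on $[0,1]^2$. It defines a compact self-adjoint integral operator on $L^2[0,1]$, whose spectrum $\operatorname{sp}\mathbf A$ contains $0$. A symmetric weight matrix $A_N=[a_{ij}]$ defines a step graphon $\mathbf A^N$, which acts on $\mathbb R^N$ as $W=A_N/N$.

**Assumption 1.** There is $c>0$ such that $|a_{ij}|\le c$ for all $N,i,j$, and $\|\mathbf A^N-\mathbf A\|\to0$. The initial states $x_0^N\in\mathbb R^N$ converge to $\mathbf x_0$ in $L^2[0,1]$.

**Assumption 2.** $\lambda_1\triangleq\max\operatorname{sp}\mathbf A<1$.

Assumption 2 holds for every graphon with values in $[0,1]$ other than the constant $1$, since $\lambda_1$ is at most the $L^2$ norm of the kernel. For large $N$, the spectrum of $W$ lies in any given neighbourhood of $\operatorname{sp}\mathbf A$, and in particular $W<I$.

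## 3. Graphon Field Games and Network Echoes

### 3.1 Finite Network Problems

As in [1], agent $i$ has the local field $z^i=(Wx)_i$, and its dynamics and cost are

$$\dot x^i_t=\alpha x^i_t+\beta u^i_t+\eta z^i_t,\qquad J^i=\frac12\int_0^T\big[(x^i_t-z^i_t)^2+r(u^i_t)^2\big]dt, \tag{1}$$

with $r>0$ and $\beta\ne0$. A *Nash equilibrium* is a profile of controls $u^i\in L^2[0,T]$ such that each $u^i$ minimizes $J^i$ when the other control functions are held fixed. Put

$$b=\beta^2/r,\qquad M=\alpha I+\eta W,\qquad C=I-W.$$

**Proposition 1** (Appendix 7.1). *If $W<I$, the game (1) has exactly one Nash equilibrium for every horizon and every initial state.*

We denote its state and control by $x^{N,T}$ and $u^{N,T}$.

If agent $i$ adds $v$ to its control, its tracking error $x^i-z^i$ changes by the convolution $\beta\,h_i*v$, where

$$h_i(s)=\big[Ce^{sM}\big]_{ii}. \tag{2}$$

The limit game uses $e^{\alpha s}$ in place of $h_i(s)$. The difference is the echo, and it is a weighted sum over closed walks at node $i$. Since $|[W^n]_{ii}|\le c^n/N$ for $n\ge1$, the echo is $O(1/N)$ on bounded time intervals.

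### 3.2 The Limit Problem

By the maximum principle, the best response and consistency conditions of [1] amount to

$$\dot{\mathbf x}=(\alpha I+\eta\mathbf A)\mathbf x-b\mathbf p,\qquad -\dot{\mathbf p}=\alpha\mathbf p+(I-\mathbf A)\mathbf x,\qquad \mathbf p_T=0, \tag{3}$$

with $\mathbf u=-\beta\mathbf p/r$. For $\lambda<1$ define

$$q_\lambda(\zeta)=(\zeta+\alpha+\eta\lambda)(\zeta-\alpha)-b(1-\lambda).$$

Since $q_\lambda(\alpha)<0$, its roots satisfy $\rho_-(\lambda)<\alpha<\rho(\lambda)$, where

$$\rho(\lambda)=-\frac{\eta\lambda}2+\sqrt{\Big(\alpha+\frac{\eta\lambda}2\Big)^2+b(1-\lambda)}.$$

With $w=(\rho-\alpha)/(\rho-\rho_-)\in(0,1)$, set

$$g_\zeta(\lambda)=\frac{\zeta-\alpha}{q_\lambda(\zeta)}=\frac{w}{\zeta-\rho}+\frac{1-w}{\zeta-\rho_-},\qquad y_s(\lambda)=we^{s\rho}+(1-w)e^{s\rho_-}. \tag{4}$$

Solving (3) backwards by the Laplace transform gives $\mathbf x_{T-s}=y_s(\mathbf A)\mathbf x_T$. Since $y_s>0$, the limit game has a unique equilibrium $(\mathbf x^T,\mathbf u^T)$ on every horizon, with

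$$\mathbf x^T_t=\phi_{t,T}(\mathbf A)\mathbf x_0,\qquad \phi_{t,T}=\frac{y_{T-t}}{y_T}=e^{-t\rho}\,\frac{w+(1-w)e^{-(T-t)(\rho-\rho_-)}}{w+(1-w)e^{-T(\rho-\rho_-)}}. \tag{5}$$

As $T\to\infty$, this trajectory tends to $e^{-t\rho(\mathbf A)}\mathbf x_0$.

### 3.3 Convergence Uniformly in the Horizon

**Definition 1.** The *echo rate* and the *slowest equilibrium rate* are

$$\kappa=\max_{\lambda\in\operatorname{sp}\mathbf A}(\alpha+\eta\lambda),\qquad \underline\rho=\min_{\lambda\in\operatorname{sp}\mathbf A}\rho(\lambda).$$

**Theorem 1** (Appendix 7.3). *Let Assumptions 1 and 2 hold, and let $\kappa<\underline\rho$. For every $\gamma<\underline\rho$ there are $K$ and $N_0$ such that, for all $N\ge N_0$ and $0\le t\le T<\infty$,*

$$\|x^{N,T}_t-\mathbf x^T_t\|+\|u^{N,T}_t-\mathbf u^T_t\|\le Ke^{-\gamma t}\Big(\frac1N+\|\mathbf A^N-\mathbf A\|+\|x^N_0-\mathbf x_0\|\Big).$$

**Remark 1.** Let $\eta\ge0$. For $\zeta>\alpha$, $q_\lambda(\zeta)$ increases with $\lambda$, so $\underline\rho=\rho(\lambda_1)$. Hence $\kappa-\underline\rho$ has the sign of $q_{\lambda_1}(\kappa)$, and the condition $\kappa<\underline\rho$ reads

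$$2\eta\lambda_1(\alpha+\eta\lambda_1)<\frac{\beta^2}{r}(1-\lambda_1). \tag{6}$$

It holds when $\eta=0$, and also in the numerical examples of [1].

## 4. Echo-Dominated Networks

### 4.1 Joint Limits in Size and Horizon

Now let $\kappa>\underline\rho$. Then $\kappa>\alpha$, so $\kappa=\alpha+\eta\lambda_*$ for a unique nonzero eigenvalue $\lambda_*$ of $\mathbf A$.

**Assumption 3.**

(a) The eigenvalue $\lambda_*$ is simple. The unit eigenvectors $f^N$ of $W$ associated with the eigenvalues $\lambda^N_*\to\lambda_*$ satisfy $\liminf_N\min_i|f^N_i|>0$.

(b) There is no resonance: $\kappa\notin\rho(\operatorname{sp}\mathbf A)$.

Choose signs so that $f^N\to\mathbf f$, a unit eigenfunction of $\mathbf A$. The eigenvalue equation gives $|f_i^N|\le c/|\lambda^N_*|$. Thus $|\mathbf f|$ is bounded and bounded away from zero.

**Remark 2.** Condition (b) excludes at most countably many values of $r$. Condition (a) holds if $\eta>0$, $a_{ij}\ge0$, and $\mathbf A$ and all degrees $\frac1N\sum_ja_{ij}$ are at least some $d>0$. Indeed, $\lambda_*=\lambda_1$ is then simple by the Perron–Jentzsch theorem, $\mathbf f\ge d\|\mathbf f\|_{L^1}/\lambda_1$, and $\lambda_*^Nf^N_i\ge d\operatorname{ess\,inf}\mathbf f-c\|f^N-\mathbf f\|$.

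Let $\mathbb F$ be multiplication by $\mathbf f^2$, and define

$$\mathbb D=b(1-\lambda_*)\,g_\kappa(\mathbf A)\,\mathbb F\,(I-\mathbf A).$$

This operator is similar to an invertible self-adjoint operator (Appendix 8.2). Let $\chi_\sigma(\mathbb D)=e^{\sigma\mathbb D}$ for $\sigma<\infty$, and let $\chi_\infty(\mathbb D)$ be the spectral projection for its positive spectrum. Finally, let $\mathbb P_\tau$ be the spectral projection of $\mathbf A$ for the set

$$\{\lambda:\ \rho(\lambda)<\kappa-1/\tau\}.$$

**Theorem 2** (Appendix 8.2). *Let $\kappa>\underline\rho$ and let Assumptions 1–3 hold. Let $T_N\to\infty$ satisfy*

$$\frac{T_N}{\log N}\to\tau\in[0,\infty],\qquad\frac{T_N}N\to\sigma\in[0,\infty],\qquad \kappa-\frac1\tau\notin\rho(\operatorname{sp}\mathbf A).$$

*Then there is a bounded projection $\Pi_{\tau,\sigma}$ on $L^2[0,1]$ with*

$$\ker\Pi_{\tau,\sigma}=\ker\mathbb P_\tau,\qquad \operatorname{ran}\Pi_{\tau,\sigma}=\chi_\sigma(\mathbb D)\,\mathbb D\operatorname{ran}\mathbb P_\tau .$$

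*Define*

$$\mathbf x^{\tau,\sigma}_t=e^{-t\rho(\mathbf A)}(I-\Pi_{\tau,\sigma})\mathbf x_0+e^{-\kappa t}\,\Pi_{\tau,\sigma}\mathbf x_0 \tag{7}$$

*and $\beta\mathbf u^{\tau,\sigma}=\dot{\mathbf x}^{\tau,\sigma}-(\alpha I+\eta\mathbf A)\mathbf x^{\tau,\sigma}$. For every $\gamma<\underline\rho$,*

$$\sup_{0\le t\le T_N}e^{\gamma t}\Big(\|x^{N,T_N}_t-\mathbf x^{\tau,\sigma}_t\|+\|u^{N,T_N}_t-\mathbf u^{\tau,\sigma}_t\|\Big)\longrightarrow0 .$$

The echo needs a time of order $\log N$ to become large. The agents anticipate it, so its effect in (7) is present from the start of the game. If $\underline\rho>0$, we may take $\gamma>0$, and the profile of individual costs then converges in $L^1[0,1]$ to that of (7).

**Corollary 1** (Appendix 8.3). *Under the hypotheses of Theorem 2, the following hold.*

1. *The limit (7) is the graphon trajectory $e^{-t\rho(\mathbf A)}\mathbf x_0$ if and only if $\mathbb P_\tau\mathbf x_0=0$. This holds for every $\mathbf x_0$ if $\tau<1/(\kappa-\underline\rho)$. It holds only on a proper closed subspace if $\tau>1/(\kappa-\underline\rho)$.*

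2. *If $\kappa-1/\tau>\max\rho(\operatorname{sp}\mathbf A)$, then*
$$\mathbf x^{\tau,\sigma}_t=e^{-\kappa t}\mathbf x_0,\qquad \beta\mathbf u^{\tau,\sigma}_t=-(\alpha+\kappa)\mathbf x^{\tau,\sigma}_t-\eta\mathbf A\mathbf x^{\tau,\sigma}_t .$$

3. *If $|\mathbf f|$ is constant, then $\Pi_{\tau,\sigma}=\mathbb P_\tau$. In general, $\Pi_{\infty,\sigma}$ is independent of $\sigma$ if and only if $\mathbb F$ commutes with $\mathbb P_\infty$.*

4. *For each $t$,*
$$\lim_{T\to\infty}\lim_{N\to\infty}x^{N,T}_t=e^{-t\rho(\mathbf A)}\mathbf x_0,\qquad \lim_{N\to\infty}\limsup_{T\to\infty}\|x^{N,T}_t-\mathbf x_t^{\infty,\infty}\|=0,$$
*and the two limit trajectories differ whenever $\mathbb P_\infty\mathbf x_0\neq0$.*

**Remark 3.** In item 2 each agent cancels its local field, and the resulting law does not involve the control weight $r$. The closed-loop pole $-\kappa$ is the mirror image of the most unstable pole of the network. Such reflections are familiar from regulators with expensive control [18], where each unstable pole is sent to its own mirror image. Here one mirror pole is imposed on every mode, including those in the kernel of the graphon.

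### 4.2 Persistence of the $\varepsilon$-Nash Property

The graphon controls can remain approximate equilibria on horizons where they are far from the only exact one.

**Proposition 2** (Appendix 8.4). *Let Assumptions 1 and 2 hold, let $\underline\rho>0$, and let the entries of $x^N_0$ be uniformly bounded. Let $\bar u$ be the open-loop controls given by (3) with the data $\mathbf A^N$ and $x^N_0$. There are $\varepsilon_N\to0$, independent of $T$, such that no agent can lower its cost by more than $\varepsilon_N$ by deviating from $\bar u$.*

## 5. Examples

### 5.1 Example on Erdős–Rényi Graphs

Let each edge be present independently with probability $1/2$, so that $\mathbf A\equiv1/2$. Take $\alpha=0$, $\beta=4$, $\eta=14$ and $r=1$. Then

$$\rho(1/2)=1,\qquad\rho(0)=4,\qquad\kappa=7.$$

The assumptions on the graphs hold almost surely (see Remark 2). Write $\mathbf x_0=m+\tilde{\mathbf x}$, where $m$ is the mean. Theorem 2 gives the following limits.

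| $\tau=\lim T_N/\log N$ | Limit state | Limit average cost |
|---|---|---|
| $\tau<1/6$ | $e^{-t}m+e^{-4t}\tilde{\mathbf x}$ | $\frac{17}{16}m^2+\frac18\lVert\tilde{\mathbf x}\rVert^2$ |
| $1/6<\tau<1/3$ | $e^{-7t}m+e^{-4t}\tilde{\mathbf x}$ | $\frac{25}{56}m^2+\frac18\lVert\tilde{\mathbf x}\rVert^2$ |
| $\tau>1/3$ | $e^{-7t}m+e^{-7t}\tilde{\mathbf x}$ | $\frac{25}{56}m^2+\frac{65}{448}\lVert\tilde{\mathbf x}\rVert^2$ |

Only the first row agrees with the graphon equilibrium, although that equilibrium decays exponentially.

### 5.2 Example on a Rank-One Graphon

Let $\mathbf A=\lambda\,\mathbf f\otimes\mathbf f$, where $0<\lambda<1$ and $\mathbf f$ is continuous, positive, nonconstant and of unit norm. Take the weights from a uniform grid. Suppose that $\eta>0$ and $\rho(\lambda)<\kappa<\rho(0)$. For instance, $\alpha=0$, $\lambda=1/2$, $\eta=17$ and $b=100$ give $4<8.5<10$.

Let $\mathbf x_0=\mathbf f$ and $\log N\ll T_N\ll N$. The range of $\Pi_{\infty,0}$ is spanned by $g_\kappa(\mathbf A)\mathbf f^3$, and (7) becomes

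$$\mathbf x^{\infty,0}_t=e^{-\kappa t}\mathbf f+\frac{q_\lambda(\kappa)}{q_0(\kappa)}\big(e^{-\kappa t}-e^{-\rho(0)t}\big)\Big(\frac{\mathbf f^3}{\int\mathbf f^4}-\mathbf f\Big).$$

The state leaves the range of the graphon, so the finite-rank reduction does not describe this limit. Since $\mathbf f^3$ is not a multiple of $\mathbf f$, Corollary 1 shows that the limit changes again on horizons of order $N$.

## 6. Conclusions

Under the stated assumptions, the comparison of $\kappa$ with $\underline\rho$ decides whether the graphon game describes the open-loop equilibria of large networks on all horizons. When it does not, (7) gives the limits. The following cases are not treated here: (1) resonances, including $\kappa=\underline\rho$, and the critical values of $\tau$; (2) dominant modes that are multiple or vanish on part of the network; (3) graphons with $\lambda_1\ge1$; (4) vector states and feedback equilibria.

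## 7. Appendix

### 7.1 Proof of Proposition 1

Each $J^i$ is strictly convex in $u^i$. Hence a profile is an equilibrium exactly when $u^i=-\frac\beta r(p^i)_i$ for all $i$, where the costates $p^i_t\in\mathbb R^N$ solve

$$-\dot p^i=Mp^i+(Cx)_i\,Ce_i,\qquad p^i_T=0,$$

and $e_i$ is the $i$th coordinate vector. For the matrix $p=[p^1,\dots,p^N]$, these conditions read

$$\dot x=Mx-b\operatorname{dg}(p),\qquad-\dot p=Mp+C\operatorname{Dg}(Cx),\qquad p_T=0 .$$

Equip $\mathbb R^{N\times N}$ with the inner product $\frac1N\operatorname{tr}(Z^\top Z')$, and define

$$\mathcal MZ=MZ,\qquad\mathcal Bv=\sqrt b\,C^{1/2}\operatorname{Dg}(C^{1/2}v).$$

Then $\mathcal B^*Z=\sqrt b\,C^{1/2}\operatorname{dg}(C^{1/2}Z)$. In the variable $\psi(s)=(C^{1/2}x_{T-s},\ \sqrt b\,C^{-1/2}p_{T-s})$, the system becomes

$$\psi'=\mathcal H\psi,\qquad\mathcal H=\begin{bmatrix}-M&\mathcal B^*\\ \mathcal B&\mathcal M\end{bmatrix}=\mathcal H^* .$$

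Let $\iota v=(v,0)$ and $S(s)=\iota^*e^{s\mathcal H}\iota$. The terminal condition says that $\psi(0)=\iota C^{1/2}x_T$, so $C^{1/2}x_{T-s}=S(s)C^{1/2}x_T$. Since $\mathcal H$ is self-adjoint, $S(T)$ is positive definite. Each initial state therefore corresponds to exactly one $x_T$, and

$$x^{N,T}_t=C^{-1/2}S(T-t)S(T)^{-1}C^{1/2}x^N_0 . \tag{8}$$

∎

### 7.2 Lemmas for Theorems 1 and 2

From now on Assumptions 1 and 2 hold and $N$ is large. The constants $K,k>0$ may change from line to line. They, and the constants in $O(\cdot)$, do not depend on $N$, $T$, $s$ or $t$. In matrix formulas, $\rho,\rho_-,w$ stand for $\rho(W),\rho_-(W),w(W)$. Note that $\mathcal H$, $C^{\pm1}$ and $w^{\pm1}$ are bounded uniformly in $N$.

We use the following consequence of Duhamel's formula. Let $L^0$ be bounded and self-adjoint with $L^0\ge\gamma'I$, where $\gamma'>\gamma$, and let $\|L-L^0\|\le\epsilon\le(\gamma'-\gamma)/2$. Then $\|e^{-tL}-e^{-tL^0}\|\le\epsilon te^{-(\gamma'-\epsilon)t}$, and so

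$$\partial_t^j\big(e^{-tL}-e^{-tL^0}\big)=O(\epsilon e^{-\gamma t}),\qquad j=0,1. \tag{9}$$

Define the compact set

$$\mathcal Z=(\alpha+\eta\operatorname{sp}\mathbf A)\cup\rho(\operatorname{sp}\mathbf A)\cup\rho_-(\operatorname{sp}\mathbf A),$$

which contains $\alpha$. Put $R_\zeta=g_\zeta(W)$ and

$$\Sigma_\zeta=b\,C^{1/2}\operatorname{Dg}(d(\zeta))\,C^{1/2},\qquad d_i(\zeta)=N\Big([C(\zeta-M)^{-1}]_{ii}-\frac1{\zeta-\alpha}\Big).$$

For an interval $\mathcal I$, let $S_{\mathcal I}(s)=\iota^*\mathbf 1_{\mathcal I}(\mathcal H)e^{s\mathcal H}\iota$. Let $y^{\mathcal I}_s(\lambda)$ be the sum of those terms of $y_s(\lambda)$ in (4) whose rates lie in $\mathcal I$. We compare the two by contour integration, as in [19].

**Lemma 1.** *On each compact subset of $\mathbb C\setminus\mathcal Z$, the matrices $R_\zeta$ and $\Sigma_\zeta$ are uniformly bounded, $\zeta-\mathcal H$ is invertible, and*

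$$\iota^*(\zeta-\mathcal H)^{-1}\iota=R_\zeta+\frac1NR_\zeta\Sigma_\zeta R_\zeta+\frac1{N^2}R_\zeta\Sigma_\zeta R_\zeta\Sigma_\zeta R_\zeta+O(N^{-3}). \tag{10}$$

*If $\mathcal I=(\ell,\ell')$ is bounded and $\ell,\ell'\notin\mathcal Z$, then for $s\ge0$ and $j=0,1$,*

$$\partial_s^j\big(S_{\mathcal I}(s)-y^{\mathcal I}_s(W)\big)=O(N^{-1}e^{\ell's}). \tag{11}$$

*Proof.* The bound on $R_\zeta$ follows from (4). The scalar identity

$$\frac{1-\lambda}{\zeta-\alpha-\eta\lambda}-\frac1{\zeta-\alpha}=\frac{\alpha+\eta-\zeta}{(\zeta-\alpha)^2}\Big(\lambda+\frac{\eta\lambda^2}{\zeta-\alpha-\eta\lambda}\Big)$$

gives

$$d_i(\zeta)=\frac{\alpha+\eta-\zeta}{(\zeta-\alpha)^2}\Big(a_{ii}+\eta N\,[W(\zeta-M)^{-1}W]_{ii}\Big).$$

Since $N\sum_jW_{ij}^2\le c^2$, the last bracket is at most $c+|\eta|c^2\|(\zeta-M)^{-1}\|$ in modulus. This bounds $\Sigma_\zeta$.

The Schur complement of $\zeta-\mathcal M$ in $\zeta-\mathcal H$ is

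$$\Delta_\zeta=\zeta+M-\mathcal B^*(\zeta-\mathcal M)^{-1}\mathcal B=R_\zeta^{-1}-N^{-1}\Sigma_\zeta .$$

A Neumann series shows that $\Delta_\zeta$ is invertible and gives (10). To obtain (11), multiply (10) by $\zeta^je^{s\zeta}$ and integrate over the circle with diameter $\mathcal I$. ∎

Since $\mathcal H$ is uniformly bounded, half-lines can be truncated before (11) is applied. Write $n_\ell(X)$ for the number of eigenvalues of $X$ above $\ell$, counted with multiplicity.

**Lemma 2.** *If $\ell>\alpha$ and $\ell\notin\mathcal Z$, then $n_\ell(\mathcal H)=N\,n_\ell(M)+n_\ell(\rho(W))$.*

*Proof.* The operator $\ell-\mathcal H$ is congruent to $\Delta_\ell\oplus(\ell-\mathcal M)$, so their numbers of negative eigenvalues agree [20]. The second block has $Nn_\ell(M)$ of them. The eigenvalues of $R_\ell^{-1}$ are bounded away from zero, so $\Delta_\ell$ has the same inertia as $R_\ell$. Finally, $g_\ell(\lambda)$ has the sign of $\ell-\rho(\lambda)$. ∎

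**Lemma 3.** *Let $\ell>\kappa$ and $\ell\notin\mathcal Z$. Put $E=\mathbf 1_{(\ell,\infty)}(\rho(W))$, $Q=I-E$ and $S_1=S_{(\ell,\infty)}$. There are matrices $L_1=\rho+O(1/N)$ and $U=I+O(1/N)$, with $UQ=Q$, such that*

$$S_1(s)=e^{sL_1}S_1(0)=UX_1(s)U^\top,\qquad X_1(s)=EX_1(s)E\ge ke^{\ell s}E .$$

*Proof.* By (11), $S_1(0)=wE+O(1/N)$ and $S_1'(0)=\rho wE+O(1/N)$. Define

$$U=S_1(0)w^{-1}E+Q,\qquad L_1=\big(S_1'(0)w^{-1}E+\rho Q\big)U^{-1}.$$

Let $\mathcal E=\mathbf 1_{(\ell,\infty)}(\mathcal H)$. For $v\in\operatorname{ran}E$, the vector $\psi=\mathcal E\iota w^{-1}v$ satisfies $\iota^*\psi=Uv$ and $\iota^*\mathcal H\psi=L_1Uv$. In particular $v\mapsto\psi$ is injective. Lemma 2 gives $\operatorname{rank}\mathcal E=\operatorname{rank}E$, so this map is onto $\operatorname{ran}\mathcal E$.

It follows that $S_1'=L_1S_1$ and $\operatorname{ran}S_1(s)\subset U\operatorname{ran}E$. The symmetric matrix $X_1(s)=U^{-1}S_1(s)U^{-\top}$ therefore equals $EX_1(s)E$. The spectral theorem gives $X_1(s)\ge e^{\ell s}X_1(0)\ge ke^{\ell s}E$. ∎

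### 7.3 Proof of Theorem 1

We may assume that $\kappa<\gamma<\underline\rho$. Apply Lemma 3 with $\ell=\gamma$, so that $E=I$. By (9) and (11),

$$S_1(T)^{-1}=w^{-1}e^{-T\rho}+O(N^{-1}e^{-\gamma T}),\qquad (S-S_1)(s)=(I-w)e^{s\rho_-}+O(N^{-1}e^{\gamma s}).$$

Since $S_1(T-t)S_1(T)^{-1}=e^{-tL_1}$, we obtain

$$S(T-t)S_1(T)^{-1}=y_{T-t}(W)\,w^{-1}e^{-T\rho}+O(N^{-1}e^{-\gamma t}).$$

The main term is $O(e^{-\gamma t})$, and it is at least $I$ when $t=0$. Multiplying on the right by the inverse of this expression at $t=0$ yields

$$S(T-t)S(T)^{-1}=\phi_{t,T}(W)+O(N^{-1}e^{-\gamma t}). \tag{12}$$

The same argument gives (12) for the first derivatives in $t$.

Choose a compact neighbourhood $\Lambda$ of $\operatorname{sp}\mathbf A$ on which $\lambda<1$ and $\rho(\lambda)>\gamma$. Formula (5) shows that

$$\|\partial_t^j\phi_{t,T}\|_{C^2(\Lambda)}=O(e^{-\gamma t}),\qquad j=0,1. \tag{13}$$

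This bound uses only $\gamma<\underline\rho$. For a compactly supported $C^2$ function $\varphi$, Fourier inversion gives

$$\|\varphi(\mathbf A^N)-\varphi(\mathbf A)\|\le K\|\varphi\|_{H^2}\|\mathbf A^N-\mathbf A\|.$$

Apply this to $\partial_t^j\phi_{t,T}$ multiplied by a smooth cutoff that is supported in $\Lambda$ and equals $1$ near $\operatorname{sp}\mathbf A$. Together with (8) and (12), it proves the required bound for the states and their derivatives. The bound for the controls follows from $\beta u=\dot x-Mx$. ∎

## 8. Appendix II

### 8.1 Lemmas for Theorem 2

Let $\kappa>\underline\rho$ and let Assumption 3 hold. Choose $\delta>0$ with $[\kappa-2\delta,\kappa+2\delta]\cap\mathcal Z=\{\kappa\}$. Then $\kappa-2\delta>\underline\rho$. Split

$$S=S_1+S_2+S_3$$

according to the spectrum of $\mathcal H$ above, inside and below this interval. Take $E,Q,U,L_1,X_1$ from Lemma 3 with $\ell=\kappa+2\delta$, and put

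$$\kappa_N=\alpha+\eta\lambda^N_*,\qquad R=R_{\kappa_N},\qquad\Theta=b(1-\lambda^N_*)\,C^{1/2}\operatorname{Dg}\big((f^N)^2\big)\,C^{1/2}.$$

By Assumption 3, $kI\le\Theta\le KI$ and $R^{\pm1}$ are bounded. Moreover, $R$ is positive on $\operatorname{ran}Q$ and negative on $\operatorname{ran}E$.

The next lemma shows that the single network mode $f^N$ produces $N$ modes of the Nash system, one for each agent.

**Lemma 4.** *There are matrices $L_2=\kappa_NI+O(1/N)$, $D=R\Theta+O(1/N)$ and $G_0=R\Theta R+O(1/N)$, with $G_0$ and $DG_0$ symmetric, such that*

$$S_2(s)=e^{sL_2}S_2(0)=\frac{e^{\kappa_Ns}}N\,U\,e^{sD/N}G_0\,U^\top .$$

*Proof.* In the disc $|\zeta-\kappa|\le2\delta$, the function $R_\zeta$ is holomorphic. The only singularity of $\Sigma_\zeta$ there is a simple pole at $\kappa_N$. Its residue is $\Theta$, because the projection onto $f^N$ has diagonal entries $(f_i^N)^2/N$. Integrating (10) against $1$ and against $\zeta-\kappa_N$ over the boundary gives

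$$S_2(0)=\frac{R\Theta R}N+O(N^{-2}),\qquad S_2'(0)-\kappa_NS_2(0)=\frac{R\Theta R\Theta R}{N^2}+O(N^{-3}).$$

In particular $S_2(0)$ is invertible. By Lemma 2 at the levels $\kappa\pm2\delta$, the corresponding spectral subspace of $\mathcal H$ has dimension $N$. Hence $\iota^*$ maps it bijectively onto $\mathbb R^N$ and conjugates the restriction of $\mathcal H$ to a matrix $L_2$. Therefore $S_2'=L_2S_2$, and

$$L_2=S_2'(0)S_2(0)^{-1}=\kappa_NI+N^{-1}R\Theta+O(N^{-2}).$$

Take $G_0=NU^{-1}S_2(0)U^{-\top}$ and $D=NU^{-1}(L_2-\kappa_NI)U$. The symmetry claims follow from the symmetry of $S_2(0)$ and $S_2'(0)$. ∎

Let $P$ be an orthogonal projection, and let $G$ be bounded and self-adjoint with $PGP\ge kP$. Define

$$\Pi(G,P)=GP\,(PGP+I-P)^{-1}P .$$

This is the projection onto $G\operatorname{ran}P$ along $\ker P$.

**Lemma 5.** *Let $G>0$ with $\|G^{\pm1}\|\le\mu$. Let $X\ge0$ commute with $P$ and satisfy $\|XP\|\le\epsilon$ and $X\ge\epsilon^{-1}(I-P)$. Then*

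$$\|G(G+X)^{-1}-\Pi(G,P)\|\le5\mu^5\epsilon .$$

*Proof.* Put $Z=(G+X)^{-1}$ and $\Pi=\Pi(G,P)$. Then $\mu\ge1$, $\|Z\|\le\mu$ and $\|\Pi\|\le\mu^2$. From $XZ=I-GZ$ we get $\|(I-P)Z\|\le\epsilon(1+\mu^2)$. Since $(I-\Pi)GP=0$ and $\Pi=\Pi P$,

$$GZ-\Pi=(I-\Pi)G(I-P)Z-\Pi PXZ .$$

The norm of the right side is at most $\epsilon\mu(1+\mu^2)^2+\epsilon\mu^3\le5\mu^5\epsilon$. ∎

### 8.2 Proof of Theorem 2

Write $T=T_N$. Increasing $\gamma$ if necessary, fix $\alpha<\gamma<\gamma'<\underline\rho$.

Write $Z_N\rightsquigarrow\mathbb Z$ if the matrices $Z_N$ are uniformly bounded and $Z_Nv_N\to\mathbb Zv$ whenever $v_N\in\mathbb R^N$ and $v_N\to v$ in $L^2[0,1]$. This convergence is preserved by sums, products and exponentials. It is preserved by inversion when the inverses are uniformly bounded and the limit is invertible. For symmetric matrices it preserves inequalities and, by polynomial approximation, continuous functions.

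We have $W\rightsquigarrow\mathbf A$. Since $f^N\to\mathbf f$ in $L^2$ with a uniform pointwise bound, also $\operatorname{Dg}((f^N)^2)\rightsquigarrow\mathbb F$. Hence

$$R\rightsquigarrow\mathbf R\triangleq g_\kappa(\mathbf A),\qquad\Theta\rightsquigarrow\boldsymbol\Theta\triangleq b(1-\lambda_*)(I-\mathbf A)^{1/2}\,\mathbb F\,(I-\mathbf A)^{1/2}.$$

Moreover,

$$\mathbb D=(I-\mathbf A)^{-1/2}\,\mathbf R\boldsymbol\Theta\,(I-\mathbf A)^{1/2}, \tag{14}$$

so $\mathbb D$ is similar to the invertible self-adjoint operator $\boldsymbol\Theta^{1/2}\mathbf R\boldsymbol\Theta^{1/2}$.

**1) Removing the error terms.** Let $X_3(s)=Qwe^{s\rho}$ and $\bar S=S_1+S_2+X_3$. By (11) and $\rho_-<\gamma$,

$$\partial_s^j(S-\bar S)(s)=O\big(e^{\gamma s}+N^{-1}e^{(\kappa-2\delta)s}\big),\qquad j=0,1.$$

Since $UX_3U^\top=X_3$, Lemmas 3 and 4 give two lower bounds:

$$\bar S(T)\ge U\big(X_1(T)+X_3(T)\big)U^\top\ge ke^{\gamma'T}I,\qquad\bar S(T)\ge S_2(T)\ge kN^{-1}e^{(\kappa-\delta)T}I .$$

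Use the first bound for the first error term and the second bound for the second. For $0\le t\le T$ this gives

$$\partial_t^j(S-\bar S)(T-t)\,\bar S(T)^{-1}=O(e^{-kT}e^{-\gamma t}). \tag{15}$$

Define $\Pi_1,\Pi_2,\Pi_3$ by multiplying $S_1(T),S_2(T),X_3(T)$ on the right by $\bar S(T)^{-1}$. Their sum is $I$, and

$$\bar S(T-t)\bar S(T)^{-1}=e^{-tL_1}\Pi_1+e^{-tL_2}\Pi_2+e^{-t\rho}\Pi_3 . \tag{16}$$

We have $QU^{-1}\Pi_1=0$ and $QU^{-1}\Pi_3=\Pi_3$, so $\Pi_3=QU^{-1}(I-\Pi_2)$. Thus all three matrices are bounded if $\Pi_2$ is.

**2) Reduction of $\Pi_2$ to a projection.** Put

$$\sigma_N=T/N,\qquad G=e^{\sigma_ND}G_0,\qquad X=Ne^{-\kappa_NT}\big(X_1(T)+X_3(T)\big).$$

Then $G>0$, $\|G^{\pm1}\|\le Ke^{KT/N}$ and $\Pi_2=UG(G+X)^{-1}U^{-1}$.

Let $P$ be the spectral projection of $W$ for $\{\lambda:\rho(\lambda)<\kappa-1/\tau\}$. Then $P\le Q$ and $P$ commutes with $X$. By the condition on $\tau$, $P\rightsquigarrow\mathbb P_\tau$. On $\operatorname{ran}E$ we have $X\ge ke^{\delta T}$. On $\operatorname{ran}Q$,

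$$X=w\exp\Big(T\Big[\rho-\kappa_N+\frac{\log N}T\Big]\Big).$$

Again by the condition on $\tau$, the bracket is at most $-k$ on $\operatorname{ran}P$ and at least $k$ on $\operatorname{ran}(Q-P)$. Lemma 5 therefore applies with $\epsilon=Ke^{-kT}$ and $\mu=Ke^{KT/N}$. Since $\mu^5\epsilon\to0$ however fast $T_N$ grows,

$$\Pi_2=U\big(\Pi(G,P)+o(1)\big)U^{-1}. \tag{17}$$

**3) The limit of the projection.** Let $\mathbf G_\sigma=\chi_\sigma(\mathbf R\boldsymbol\Theta)\,\mathbf R\boldsymbol\Theta\mathbf R$. We claim that

$$\mathbb P_\tau\mathbf G_\sigma\mathbb P_\tau\ge k\mathbb P_\tau\qquad\text{and}\qquad\Pi(G,P)\rightsquigarrow\Pi(\mathbf G_\sigma,\mathbb P_\tau). \tag{18}$$

If $\sigma<\infty$, then $G\rightsquigarrow\mathbf G_\sigma$ and $G\ge kI$, and (18) follows.

Let $\sigma=\infty$. Then $\tau=\infty$ and $P=Q$. Put $V=G_0^{1/2}$ and $B=V^{-1}DV$. The matrix $B=V^{-1}(DG_0)V^{-1}$ is symmetric, and $V^{\pm1}$ and $B^{\pm1}$ are bounded. Moreover,

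$$G=Ve^{\sigma_NB}V,\qquad VB^{-1}V=D^{-1}G_0=R+O(1/N).$$

Let $P_\pm$ be the positive and negative spectral projections of $B$. By the second identity and Sylvester's law of inertia, $\operatorname{rank}P_+=\operatorname{rank}Q$. Since $B^{-1}\le KP_+$ and $QRQ\ge kQ$, the same identity gives

$$QVP_+VQ\ge kQ . \tag{19}$$

Thus $Y=P_+VQ$ is a bijection from $\operatorname{ran}Q$ onto $\operatorname{ran}P_+$, with uniformly bounded inverse.

On $\operatorname{ran}P_+$ define

$$\Xi=GY^{-1}e^{-\sigma_NB}=V+Ve^{\sigma_NB}P_-VY^{-1}e^{-\sigma_NB}=V+O(e^{-k\sigma_N}).$$

Its range is $G\operatorname{ran}Q$, and $Q\Xi=Y^\top+o(1)$. Therefore

$$\Pi(G,Q)=\Xi(Q\Xi)^{-1}Q=V(Y^\top)^{-1}Q+o(1)=\Pi(VP_+V,Q)+o(1).$$

Both $V$ and $B$ converge in the sense $\rightsquigarrow$, and the spectrum of $B$ stays away from zero. Hence $VP_+V=\chi_\infty(D)G_0\rightsquigarrow\mathbf G_\infty$. Together with (19), this proves (18).

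**4) Conclusion.** By (17) and (18), $\Pi_2\rightsquigarrow\Pi(\mathbf G_\sigma,\mathbb P_\tau)$. In particular $\Pi_1,\Pi_2,\Pi_3$ are bounded. By (15) at $t=0$, $S(T)\bar S(T)^{-1}=I+o(1)$. Combining this with (9), (15) and (16) gives

$$S(T-t)S(T)^{-1}=e^{-t\rho}(I-\Pi_2)+e^{-\kappa t}\Pi_2+o(1)\,e^{-\gamma t},$$

uniformly on $[0,T]$, and likewise for the first derivative in $t$.

Define

$$\Pi_{\tau,\sigma}=(I-\mathbf A)^{-1/2}\,\Pi(\mathbf G_\sigma,\mathbb P_\tau)\,(I-\mathbf A)^{1/2}.$$

The operators $I-\mathbf A$ and $\mathbf R$ are invertible and commute with $\mathbb P_\tau$. By (14), this projection therefore has the stated kernel and range.

Now $C^{-1/2}\Pi_2C^{1/2}\rightsquigarrow\Pi_{\tau,\sigma}$ and $\|\rho(\mathbf A^N)-\rho(\mathbf A)\|\to0$. Thus (8) and (9) give the convergence of the states and their derivatives, with the weight $e^{\gamma t}$. The controls converge because $\beta u=\dot x-Mx$. ∎

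### 8.3 Proof of Corollary 1

1. The two trajectories differ by $(e^{-\kappa t}-e^{-t\rho(\mathbf A)})\Pi_{\tau,\sigma}\mathbf x_0$. The derivative of this difference at $t=0$ is $(\rho(\mathbf A)-\kappa)\Pi_{\tau,\sigma}\mathbf x_0$, and $\rho(\mathbf A)-\kappa$ is invertible. So they agree exactly when $\mathbf x_0\in\ker\Pi_{\tau,\sigma}=\ker\mathbb P_\tau$. For the admitted values of $\tau$, $\mathbb P_\tau\ne0$ exactly when $\kappa-1/\tau>\underline\rho$.

2. Here $\mathbb P_\tau=I$, so $\Pi_{\tau,\sigma}=I$.

3. If $\mathbb F$ commutes with $\mathbb P_\tau$, so does $\mathbb D$. Then $\operatorname{ran}\Pi_{\tau,\sigma}\subset\operatorname{ran}\mathbb P_\tau$, which forces $\Pi_{\tau,\sigma}=\mathbb P_\tau$. Conversely, suppose that $e^{\sigma\mathbb D}\mathbb D\operatorname{ran}\mathbb P_\infty$ is independent of $\sigma$. Differentiating at $\sigma=0$ and applying $\mathbb D^{-1}$ shows that $\mathbb D$ leaves $\operatorname{ran}\mathbb P_\infty$ invariant. Hence so does the self-adjoint operator $\mathbb F$, which therefore commutes with $\mathbb P_\infty$.

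4. For fixed $T$, apply (11) with an interval containing $\mathcal Z$ and the spectrum of $\mathcal H$. By (8), $x^{N,T}_t\to\mathbf x^T_t$, and (5) gives the first limit. The second limit holds because Theorem 2 applies to every sequence $T_N\ge N^2$. Item 1 gives the last claim. ∎

### 8.4 Proof of Proposition 2

Fix $0<\gamma<\underline\rho$. Let $(\bar x,\bar p)$ solve (3) with the data $\mathbf A^N$ and $x_0^N$. Then $\bar x$ is the state of (1) under $\bar u$. Put $\bar e=C\bar x$.

By (13), each of $\bar e_t,\bar p_t,\bar u_t$ has the form $\varphi(W)x_0^N$ with $\|\varphi\|_{C^2(\Lambda)}=O(e^{-\gamma t})$. Write $\varphi(\lambda)=\varphi(0)+\lambda\varphi_1(\lambda)$ and use $\max_i|(Wv)_i|\le c\|v\|$. This shows that all entries of these three vectors are $O(e^{-\gamma t})$.

Fix $t_0>0$ and let $\theta=\min(T,t_0)$. Denote the $L^2[0,\theta]$ norm by $|\cdot|_\theta$. If agent $i$ adds $v$ to its control, then by (2) its tracking error changes by $\xi+\omega$, where

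$$\dot\xi=\alpha\xi+\beta v,\qquad\xi_0=0,\qquad|\omega|_\theta\le K(t_0)N^{-1}|v|_\theta .$$

Running costs are nonnegative, so its cost changes by at least

$$\int_0^\theta\big[\bar e^i(\xi+\omega)+r\bar u^iv\big]dt+\frac12|\xi+\omega|_\theta^2+\frac r2|v|_\theta^2-Ke^{-2\gamma t_0}.$$

By (3), $\int_0^\theta(\bar e^i\xi+r\bar u^iv)\,dt=-\bar p^i_\theta\xi_\theta$. Since $\bar p_T=0$, we have $|\bar p^i_\theta|\le Ke^{-\gamma t_0}$ for either value of $\theta$. With $\nu^2=|\xi|_\theta^2+|v|_\theta^2$, we also have $\xi_\theta^2=2\int_0^\theta\xi(\alpha\xi+\beta v)\,dt\le K\nu^2$.

For $N\ge K(t_0)$ the change in cost is therefore at least

$$k\nu^2-K\big(e^{-\gamma t_0}+K(t_0)/N\big)\nu-Ke^{-2\gamma t_0}\ \ge\ -K\big(e^{-\gamma t_0}+K(t_0)/N\big)^2,$$

where $k$ and $K$ do not depend on $t_0$, $T$ or $i$. Letting $N\to\infty$ and then $t_0\to\infty$ completes the proof. ∎
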